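# Recoverable Robust Assignment with Γ-Scenarios: A 10-Approximation and a Conditionally Tight Factor 3 for Small Users

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the assignment of users to the antennas of a network when up to Γ users deviate to their peak demand and up to k users may then be reassigned. The recoverable robust knapsack problem is the special case of one capacitated antenna. We give a polynomial-time 10-approximation for the worst-case load, for arbitrary weights and without relaxing Γ or k. Now suppose that a feasible plan exists and that no user needs more than a δ-fraction of an antenna. Then we attain the optimal profit with capacities enlarged by a factor 3 + O(√δ). Under the planted clique hypothesis for polynomial-size circuits, no factor below 3 is possible for any δ > 0, and the optimal worst-case load itself cannot be estimated within any constant factor.

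## 1 Introduction

In a wireless network, users are assigned to antennas before their bitrates are known. Only a few users are at their peak at any one time, and an operator can react by handing some users over to other antennas. A good plan should exploit both facts.

Büsing, Koster, and Kutschka [8] introduced the recoverable robust knapsack problem (rrKP) with Γ-scenarios for this purpose. Their model isolates one antenna, from which k users may be removed. It does not say where these users go. In a network they need capacity elsewhere, and the antennas compete for the available handovers. We ask whether the whole network can be planned efficiently with a guarantee.

The answer is yes. Whenever a feasible plan exists, a constant increase in capacity suffices to reach the optimal profit in polynomial time. The constant does not depend on Γ, k, or the size of the network. It is at most 10 in general and tends to 3 as users become small compared to antennas. Under a planted clique hypothesis, this limit is best possible.

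Section 2 reviews earlier work, defines the problem, and states the results. Section 3 derives a linear relaxation from a Helly-type property of the rrKP. Section 4 turns its solutions into plans and recoveries. The lower bounds are proved in Section 5, and Section 6 lists open questions.

## 2 Recoverable Robust Assignment Problem

Without uncertainty and recovery, our problem is scheduling on unrelated machines. Lenstra, Shmoys, and Tardos [12] gave a 2-approximation for the maximum load, and Shmoys and Tardos [16] obtained this factor together with optimal profit. For the Γ-scenarios of Bertsimas and Sim [5] and no recovery, Bougeret et al. [6] gave a 3-approximation and showed that ratios below 2 are **NP**-hard. At the other extreme k ≥ Γ, ratio 4 is easy: apply [12] once to the nominal weights and once to the deviating users. We are not aware of an earlier constant ratio for 0 < k < Γ.

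Recoverable robustness is due to Liebchen et al. [14]. Exact formulations and algorithms are known for the rrKP [7, 8], and for 0-1 problems with uncertain costs and k deletions [4]. Letsios et al. [13] analyze recovery on identical machines, with guarantees that depend on the size of the perturbation.

**Definition 1 (Recoverable Robust Assignment (rrAP)).** Let $M$ be a set of $m$ antennas of capacity 1, $N$ a set of $n$ users, and $\Gamma,k\in\{0,\dots,n\}$. Each admissible pair $(i,j)\in E\subseteq M\times N$ has a profit $p_{ij}$, a nominal weight $a_{ij}\ge0$, and a peak weight $b_{ij}\ge a_{ij}$, all rational.

A *scenario* is a set $S\subseteq N$ of at most $\Gamma$ *raised* users. It defines $w^S_{ij}=b_{ij}$ for $j\in S$ and $w^S_{ij}=a_{ij}$ otherwise. A *plan* is an assignment $\sigma:N\to M$ along admissible pairs, and its profit is $\sum_j p_{\sigma(j)j}$. A *recovery* of $\sigma$ is such an assignment $\tau$ that differs from $\sigma$ in at most $k$ users. The *congestion* of $\sigma$ is

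$$\operatorname{cong}(\sigma)=\max_S\ \min_\tau\ \max_{i\in M}\sum_{j:\tau(j)=i}w^S_{ij},$$

and $\sigma$ is *feasible* if $\operatorname{cong}(\sigma)\le1$.

Other capacities are handled by scaling. The rrKP consists of one antenna and a dummy antenna with zero weights and profits.

**Theorem 1.** *Fix $\delta\in(0,1]$ and $\alpha>3+\sqrt{8\delta}+4\delta$. Consider instances that have a feasible plan and no weight in $(\delta,1]$. In polynomial time one can compute a plan of congestion at most $\alpha$ whose profit is at least that of every feasible plan. For any given scenario, a recovery with loads at most $\alpha$ can be computed in polynomial time.*

For $\delta=1$ the weights are unrestricted, and $\alpha=10$ is allowed.

**Corollary 1.** *For every instance, a plan whose congestion is at most 10 times the minimum can be computed in polynomial time.*

The lower bounds use the planted clique conjecture in its non-uniform form; see [1, 11] for background. Let $\kappa=\lceil\nu^{1/3}\rceil$. A *random graph* is drawn from $G(\nu,1/2)$. A *planted graph* is a random graph in which a uniformly chosen set $Q$ of $\kappa$ vertices is made a clique.

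**Hypothesis PC.** For every family of polynomial-size circuits and all large $\nu$, the acceptance probabilities on random and planted graphs differ by at most $1/3$.

**Theorem 2.** *Assume Hypothesis PC.*

*(a) Let $\alpha<3$ and $\delta>0$. No polynomial-time algorithm finds a plan of congestion at most $\alpha$ for all instances that have a feasible plan and weights at most $\delta$, even if profits are ignored.*

*(b) The minimum congestion cannot be estimated within any constant factor in polynomial time.*

Part (b) is consistent with Corollary 1, because the algorithm never evaluates the plan it returns.

## 3 A Linear Relaxation

We may assume that $\delta$ is rational. Fix rational constants $\beta\in(1,2]$ and $\varepsilon\in(0,1/4]$, to be chosen later. Replace every weight above 1 by $\infty$. Then round every positive finite peak weight up to the next number $\delta\beta^{-s}$, $s=0,1,\dots$. All finite weights are still at most $\delta$. Sections 3 and 4 use these modified weights unless stated otherwise.

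Let $\sigma^*$ be a most profitable feasible plan of the original instance, with incidence vector $x^*$. It has the following property.

> (∗) In every scenario, one can remove at most $k$ users from $\sigma^*$ so that all loads are at most $\beta$.

For $0\le\theta\le u$ and $0\le a\le b\le\infty$, define

$$g_{u,\theta}(a,b)=\max\bigl\{\min\{a,u\},\ \min\{b,u\}-\theta\bigr\}.$$

This function is nondecreasing in $a$ and $b$ and convex in $\theta$. For a single knapsack with items $(a_j,b_j)$, put $e_j(u)=\min\{b_j,u\}-\min\{a_j,u\}$. Then $g_{u,\theta}(a_j,b_j)=\min\{a_j,u\}+(e_j(u)-\theta)^+$, and therefore

$$\max_S\sum_j\min\{w_j^S,u\}=\min_{0\le\theta\le u}\Bigl(\Gamma\theta+\sum_j g_{u,\theta}(a_j,b_j)\Bigr).\tag{1}$$

The minimum is attained at the $(\Gamma+1)$-st largest $e_j(u)$, or at 0 if there is none. This is the dualization used in [5, 8]: $u$ is the price of a removal and $\theta$ the price of a deviation.

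We merge the antennas into one knapsack by means of multipliers $y\in\mathbb R^M_{>0}$. Set

$$\Phi(x,y,u,\theta)=\Gamma\theta-ku+\sum_{(i,j)\in E}g_{u,\theta}(y_ia_{ij},y_ib_{ij})\,x_{ij}.$$

With $D=\lceil m(1+\varepsilon)/\varepsilon\rceil$, we use the grids

$$Y=\Bigl\{y: Dy_i\in\{1,2,\dots\}\ \forall i,\ \sum_i y_i\le1\Bigr\},\qquad U=\Bigl\{\tfrac{\varepsilon}{n}(1+\varepsilon)^s: s=0,1,\dots\Bigr\}\cap(0,10].$$

Let $U_0=U\cup\{0\}$. Note that $|U|=O(\log n)$ and $\max U>8$.

Once $\theta$ is fixed, $\Phi$ is affine in $x$. The difficulty is that the best $\theta$ depends on $y$, and $Y$ is exponentially large. The next example shows that one common $\theta$ can cost a factor arbitrarily close to 2.

*Example 1.* Let $\Gamma=1$, $k=0$, and $u=1$. The first antenna carries one user with $a=b=1$, and the second carries $\ell$ users with $a=0$, $b=1$. This plan is feasible. As $y\to(1,0)$ and $y\to(0,1)$, the value $\Phi$ tends to $\theta+1$ and $\theta+\ell(1-\theta)$, respectively. Each has minimum 1, but their maximum is always at least $2-1/\ell$.

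We now show that a factor 2 is essentially all that is lost, and that the common prices can be taken from a list of polynomial length.

**Definition 2.** A *profile* is a function $\theta$ on $U$ such that $\theta(u)$ and $u-\theta(u)$ are both nonnegative and nondecreasing, and for each $u$ at least one of them lies in $U_0$.

Enumerating monotone sequences of logarithmic length is a known device, used for example in ordered optimization [9].

**Lemma 1.** *The profiles can be listed in polynomial time. They are closed under pointwise minimum and maximum.*

*Proof.* A profile is determined by the set $U'=\{u:\theta(u)\in U_0\}$, a nondecreasing map $U'\to U_0$ giving $\theta(u)$, and a nondecreasing map $U\setminus U'\to U_0$ giving $u-\theta(u)$. There are $2^{O(|U|)}$ choices. Minimum and maximum preserve both monotonicity conditions, and the other conditions are pointwise. □

Let $C_0=2\beta(1+\varepsilon)+2\varepsilon$. Call a profile *good for $y$* if $\Phi(x^*,y,u,\theta(u))\le C_0$ for all $u\in U$.

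**Lemma 2.** *Every $y\in\mathbb R^M_{>0}$ with $\sum_iy_i\le2$ has a good profile.*

*Proof.* Form a knapsack in which user $j$, with $i=\sigma^*(j)$, has nominal weight $y_ia_{ij}$ and deviation $y_i(b_{ij}-a_{ij})$. The deviation is 0 if $a_{ij}=\infty$. Round both numbers up to $U_0\cup\{\infty\}$, obtaining $a_j$ and $d_j$, and let $b_j=a_j+d_j$.

Fix a scenario. By (∗), all but at most $k$ items have total unrounded weight at most $2\beta<\max U$. This total consists of at most $2n$ nominal weights and deviations. Rounding turns each such number $z$ into at most $(1+\varepsilon)z+\varepsilon/n$. Hence the rounded weights satisfy $\sum_j\min\{w^S_j,u\}\le C_0+ku$ for all $S$ and $u$.

Here $e_j(u)=\min\{d_j,(u-a_j)^+\}$. Both $e_j(u)$ and $u-e_j(u)$ are nonnegative and nondecreasing. Moreover, $e_j(u)\in\{0,d_j\}$ or $u-e_j(u)=a_j$. So each $e_j$ is a profile. Their pointwise $(\Gamma+1)$-st largest value $\theta$ is a maximum of minima of profiles, or is identically zero. Thus $\theta$ is a profile. By (1) and the monotonicity of $g$, it is good for $y$. □

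**Lemma 3.** *There is one profile that is good for all $y\in Y$.*

*Proof.* The good profiles for $y$ form a finite nonempty set closed under pointwise minimum. Let $\theta_y$ be its least element. By Lemma 1, $\theta=\max_{y\in Y}\theta_y$ is a profile.

Fix $y\in Y$ and $u\in U$, and choose $y'\in Y$ with $\theta(u)=\theta_{y'}(u)$. By Lemma 2, some profile $\varphi$ is good for $y+y'$. Since $\Phi$ is nondecreasing in the multipliers, $\varphi$ is good for both $y$ and $y'$. Therefore

$$\theta_y(u)\le\theta(u)=\theta_{y'}(u)\le\varphi(u).$$

The convex function $\Phi(x^*,y,u,\cdot)$ is at most $C_0$ at $\theta_y(u)$ and at $\varphi(u)$. Hence it is at most $C_0$ at $\theta(u)$. □

Let $E_t$, $t=0,1,2$, consist of the pairs for which exactly $t$ of the two weights are infinite. For each profile $\theta$ and all $n_1,n_2\in\{0,\dots,n\}$, consider the linear program

$$\begin{aligned}
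\max\ &\sum_{(i,j)\in E}p_{ij}x_{ij}&&&&\text{(2a)}\\
\text{s.t. }&\sum_{i}x_{ij}=1&&\forall j\in N&&\text{(2b)}\\
&\sum_{(i,j)\in E_t}x_{ij}=n_t&&t=1,2&&\text{(2c)}\\
&\Phi(x,y,u,\theta(u))\le C_0&&\forall y\in Y,\ u\in U&&\text{(2d)}\\
&x\ge0.
\end{aligned}$$

For fixed $x$ and $u$, the left side of (2d) is a constant plus a sum of functions of the individual $y_i$. A dynamic program maximizes it over $Y$ in $O(mD^2)$ steps. So the ellipsoid method solves all these programs in polynomial time. By Lemma 3, $x^*$ is feasible for one of them.

## 4 Rounding and Recovery

We round with the slot technique of Shmoys and Tardos [16], applied separately to each peak weight. Let $C_1=C_0+\delta$, and note that $C_1<8$.

**Lemma 4.** *From any solution $x$ of (2), one can compute in polynomial time a plan $\sigma$ of profit at least $\sum p_{ij}x_{ij}$ and partitions $\sigma^{-1}(i)=X_i\cup Z_i$ such that $\sum_{j\in Z_i}b_{ij}\le\delta\beta/(\beta-1)$ for all $i$, and*

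$$\sum_i\sum_{j\in X_i}\min\{y_iw^S_{ij},u\}\le C_1+ku\qquad\text{for all } S,\ y\in Y,\ u\in U.\tag{3}$$

*Proof.* A *group* consists of the pairs that have the same antenna, the same class $E_t$, and the same peak weight. In each group, lay out intervals of lengths $x_{ij}$ consecutively from 0, in order of nonincreasing nominal weight. Cut them at the integers into *slots*.

Build a flow network in which each user supplies one unit. User $j$ has an arc of profit $p_{ij}$ to each slot that the interval of $(i,j)$ overlaps with positive length. Each slot has an arc of capacity 1 to a node for its class. The nodes for $E_0,E_1,E_2$ have arcs of capacities $n,n_1,n_2$ to the sink. The vector $x$ defines a feasible flow, so we can compute an integral flow with at least the same profit. It defines $\sigma$.

Let $Z_i$ consist of the users sent to the first slots of the $E_0$-groups of antenna $i$. These users have distinct peak weights, so their peak weights sum to at most $\delta\sum_{s\ge 0}\beta^{-s}=\delta\beta/(\beta-1)$.

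A user in any later slot has nominal weight at most that of every pair in the preceding slot, and that slot is full. This gives the following *domination property*. If $f\ge0$ is a nondecreasing function of the nominal weight on a group, then its sum over the users sent to non-first slots is at most its $x$-weighted sum over the group.

Fix $y$ and $u$, write $\theta=\theta(u)$, and put $g_{ij}=g_{u,\theta}(y_ia_{ij},y_ib_{ij})$. We compare $\sum_i\sum_{j\in X_i}g_{ij}$ with $\sum g_{ij}x_{ij}$, class by class.

- On $E_0$, domination shows that the sum does not increase.
- On $E_2$, we have $g_{ij}=u$. At most $n_2$ such pairs are used, so the sum does not increase.
- On $E_1$, we have $g_{ij}=(u-\theta)+f_{ij}$, where $f_{ij}=(\min\{y_ia_{ij},u\}-(u-\theta))^+\le y_i\delta$. At most $n_1$ such pairs are used, so the constant terms do not increase in total. Each antenna has at most one $E_1$-group. By domination, the terms $f_{ij}$ increase by at most $\sum_iy_i\delta\le\delta$ in total.

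Now (2d) yields $\Gamma\theta+\sum_i\sum_{j\in X_i}g_{ij}\le C_1+ku$, and (1) gives (3). □

The merged inequalities (3) control all antennas at once, with no extra removal. Let $C_2=(1+\varepsilon)^2C_1$.

**Lemma 5.** *Fix a scenario. From each $X_i$, repeatedly remove a heaviest user until the weight of $X_i$ is at most $C_2+\delta$. Then at most $k$ users are removed in total.*

*Proof.* Let $\rho_i$ users be removed from $X_i$. If one of them has finite weight, let $1/t_i$ be the weight of the last one removed. In that case $t_i\ge1$, each remaining user weighs at most $1/t_i$, and the remaining weight exceeds $C_2$. In particular, at least $t_i$ users remain. Otherwise, set $t_i=0$. Thus $t=\sum_it_i$ is zero or lies in $[1,n]$.

Suppose that $y\in Y$ and $u\in U$ satisfy $y_i\ge ut_i$ for all $i$. Each removed user then contributes $u$ to the left side of (3). The remaining users of $X_i$ contribute at least $ut_iC_2$. Hence

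$$\sum_i\rho_i\le k+C_1/u-C_2t.\tag{4}$$

If $t=0$, take any $y\in Y$ and $u=\max U>C_1$. Then (4) gives $\sum_i\rho_i<k+1$.

If $1\le t\le n$, there is a $u\in U$ with $(1+\varepsilon)^{-2}\le ut\le(1+\varepsilon)^{-1}$. Set $y_i=(\lfloor Dut_i\rfloor+1)/D$. Then $\sum_iy_i\le ut+m/D\le1$, so $y\in Y$. Since $C_1/u\le C_2t$, inequality (4) gives $\sum_i\rho_i\le k$. □

*Proof of Theorem 1.* Apply Lemma 4 to the most profitable solution among all programs (2). The resulting plan has at least the profit of $\sigma^*$. Given a scenario, remove users as in Lemma 5.

It remains to place the removed users, and here we return to the original weights. A best recovery of $\sigma^*$ assigns all users with loads at most 1, so it uses only weights at most $\delta$. Its restriction to the removed users has the same properties. Whenever such an assignment exists, the algorithm of [12] finds one with loads at most $1+\delta$. Adding it gives a recovery with loads at most

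$$\Bigl(C_2+\delta+\frac{\delta\beta}{\beta-1}\Bigr)+(1+\delta).\tag{5}$$

As $\varepsilon\to0$, this tends to $3+4\delta+2(\beta-1)+\delta/(\beta-1)$. At $\beta=1+\sqrt{\delta/2}$ the limit equals $3+\sqrt{8\delta}+4\delta$. So suitable rational $\beta$ and $\varepsilon$ make (5) at most $\alpha$. □

*Proof of Corollary 1.* Take $\delta=1$, $\beta=7/4$, and $\varepsilon$ so small that the first bracket in (5) is at most $7.9$. Let $\lambda^*$ be the minimum congestion and $w_{\min}$ the least positive weight. For $\lambda=1.01^s\,w_{\min}/10$, $s=0,1,\dots$, divide the original weights by $\lambda$ and set up the programs (2). Stop as soon as one is feasible, which happens at the latest when $\lambda\ge\lambda^*$.

Lemmas 4 and 5 need only a solution of (2). They yield a plan in which, in every scenario, at most $k$ removals leave loads at most $7.9\lambda$. If $\lambda^*>0$, then $\lambda\le1.01\lambda^*$, so these loads are at most $8\lambda^*$. If $\lambda^*=0$, they are below $w_{\min}$ and hence zero. The removed users have an assignment with loads at most $\lambda^*$, and [12] finds one with loads at most $2\lambda^*$. □

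In [8], the removal limit is also read as a service guarantee of the individual antenna. Such guarantees can be added.

**Proposition 1.** *Suppose that, in addition, a recovery may move at most $k_i$ users away from antenna $i$, and that feasible plans must have nominal loads at most 1. Then Theorem 1 holds with $\alpha+1$ in place of $\alpha$ in its conclusions.*

*Proof.* Delete $E_2$ and add the constraints $\sum_ja_{ij}x_{ij}\le1$ to (2). For each $i$ with $r_i=\Gamma-k_i\ge1$, let $L_i=\{j:b_{ij}>\beta/r_i\}$. Require that the $E_1$-pairs of $i$ have total $x$-value at most $k_i$, and that

$$\sum_{j\in L_i}\min\{b_{ij},u\}\,x_{ij}\le\beta+k_iu\qquad\text{for every finite peak weight }u.$$

The plan $\sigma^*$ has fewer than $\Gamma$ users of $L_i$ on $i$. Otherwise, raising $\Gamma$ of them would leave a load above $\beta$ after $k_i$ removals. So they can all be raised at once, and $x^*$ satisfies the new constraints.

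After rounding, domination shows that $X_i$ has nominal weight at most $1+\delta$. If $r_i\ge1$, then $X_i$ uses at most $k_i$ pairs of $E_1$, and $\sum_{j\in X_i\cap L_i}\min\{b_{ij},u\}\le\beta+(k_i+1)u$.

Given a scenario, remove the $k_i$ heaviest raised users of $X_i$, or all of them if there are fewer. If any raised users remain, there are at most $r_i$ of them. Those outside $L_i$ weigh at most $\beta$ in total. Those in $L_i$ weigh at most $\beta+\delta$ in total, as we see by taking $u$ to be the largest of their weights. So $k_i$ removals suffice to bring $X_i$ down to $2\beta+1+2\delta\le C_2+\delta+1$.

Now run the rule of Lemma 5 with threshold $C_2+\delta+1$. It removes as few users as possible from each $X_i$, so it respects $k$ and all $k_i$. Place the removed users as before. □

The condition on nominal loads cannot be dropped unless **P** = **NP**, as a variant of the reduction in [6] shows. Fix any $\alpha\ge1$, and let $\Gamma=k_i=1$ and $k=n$. Given a SAT formula, take one antenna per literal and a dummy antenna with zero weights and profits. A variable is a user with $a=b=\alpha+1$ on its two literals. A clause is a user with $a=0$, $b=\alpha+1$ on its literals. These pairs have profit 1. A plan of full profit is feasible if no clause shares an antenna with a variable, and has congestion above $\alpha$ otherwise. The first case is possible exactly when the formula is satisfiable.

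## 5 Lower Bounds

We force three loads of almost 1 onto one antenna: nominal traffic, peaks that stay, and users that arrive. The conflict between the first two already appears in [6]. For the third, a planted clique hides which antenna will have to receive users. Planted cliques have been used to obtain constant density gaps before, for example in [2].

Fix $\alpha<3$. Choose $\eta\le10^{-4}$ such that $1/\eta$ is an integer and $3-8\eta-\sqrt\eta>\alpha$. For a constant $h$, let $K_0=\binom\kappa h$. Call a graph $G$ *sparse outside $Q$* if every vertex set $W$ with $|W|\le\kappa/\eta^3$ contains at most $\eta K_0|W|/\kappa$ cliques of size $h$ that are not contained in $Q$.

**Lemma 6.** *There is a constant $h\ge2$ such that, with probability $1-e^{-\Omega(\kappa^2)}$, a random graph is sparse outside $\emptyset$ and a planted graph is sparse outside its clique $Q$.*

*Proof.* Let $L=\eta^{-3}$. Choose $h$ with $2^{2-h}\le\eta$ and $(1+L2^{-(h-1)/2})^h-1\le\eta/8$. For large $\nu$ we have $\kappa^h/h!\le2K_0$. Condition on $Q$, and let $c(W)$ count the cliques in question.

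If $|W|\le\kappa/2$, then $c(W)\le|W|^h/h!\le2^{2-h}K_0|W|/\kappa$, as required.

For $\kappa/2<|W|\le L\kappa$, it suffices to show $c(W)\le\eta K_0/2$. An $h$-set with $s$ vertices outside $Q$ contains at least $s(h-1)/2$ random pairs. So

$$\mathbb E\,c(W)\le\sum_{s=1}^h\frac{(L\kappa)^s\kappa^{h-s}}{s!\,(h-s)!}\,2^{-s(h-1)/2}\le\frac{\kappa^h}{h!}\cdot\frac\eta8\le\frac{\eta K_0}4.$$

The count depends on $O(\kappa^2)$ independent pairs, and each changes it by $O(\kappa^{h-2})$. By the bounded differences inequality [15], it exceeds its mean by $\eta K_0/4$ with probability $e^{-\Omega(\kappa^2)}$. There are only $e^{O(\kappa\log\kappa)}$ sets $W$ to consider. □

Dinur et al. [10] proved that, for every $\eta>0$, it is **NP**-hard to distinguish the following two kinds of hypergraphs $H$ on $q$ vertices. In a *yes-instance*, some vertex cover has at most $\eta q$ vertices. In a *no-instance*, every vertex cover has at least $(1-\eta)q$ vertices. By taking disjoint copies, we may assume $q\ge1/\eta$.

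From $H$ and graphs $G_1,\dots,G_q$ on $\nu$ vertices we build an rrAP instance. Set

$$K=\kappa K_0/\eta,\qquad r=K/\eta,\qquad\Gamma=r/\eta,\qquad P=\Gamma/\eta,\qquad k=\Gamma-r.$$

There is a *main* antenna $i$ for each vertex of $H$, one *overflow* antenna, and one *spare* antenna. Each vertex $v$ of $G_i$ has a *vertex* antenna $(i,v)$, and each $h$-clique $T$ of $G_i$ has a *private* antenna $(i,T)$. The users are as follows.

| Users | Number | Admissible antenna | Nominal | Peak |
|---|---|---|---|---|
| base users of $i$ | $P$ | main $i$ | $1/P$ | $1/P$ |
| | | overflow | $1/(2\eta qP)$ | $1/(2\eta qP)$ |
| edge users of a hyperedge $e$ | $(q+4)\Gamma$ | main $i$, $i\in e$ | $0$ | $1/r$ |
| | | spare | $1/\Gamma$ | $1/\Gamma$ |
| clique users of $(i,T)$ | $\kappa/\eta$ | private $(i,T)$ | $0$ | $1/\kappa$ |
| | | vertex $(i,v)$, $v\in T$ | $1/K_0$ | $1/K_0$ |
| | | main $i$ | $1/K$ | $1/K$ |

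The instance has polynomial size, and all weights are at most $\delta$ for large $\nu$. The $h$-subsets of a $\kappa$-clique $Q$ have $K$ users in total, which we call the *users of $Q$*.

A plan is *regular* if it has at most $7\eta qP$ users on the overflow antenna and at most $4\Gamma$ on the spare antenna. Since $k\le\Gamma\le\eta qP$, every other plan has congestion above 3. A regular plan *marks* main antenna $i$ if it assigns at least $(1-\sqrt\eta)P$ base users and at least $\Gamma$ edge users to $i$. By convention, an irregular plan marks all main antennas.

**Lemma 7.** *If $H$ is a no-instance, every plan marks at least $0.9q$ antennas.*

*Proof.* Consider a regular plan. Each hyperedge has at least $q\Gamma$ users on its main antennas. So the main antennas with at least $\Gamma$ edge users form a vertex cover. At most $7\sqrt\eta\,q$ main antennas have more than $\sqrt\eta P$ of their base users on the overflow antenna. Hence at least $(1-\eta-7\sqrt\eta)q\ge0.9q$ are marked. □

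**Lemma 8.** *Let $B$ be a vertex cover of $H$ with $|B|\le\eta q$, and let $i^*\notin B$. Suppose that $G_{i^*}$ has a $\kappa$-clique $Q$ and is sparse outside $Q$, and that all other $G_i$ are sparse outside $\emptyset$. Then a feasible plan exists, and every plan that marks $i^*$ has congestion above $\alpha$.*

*Proof.* Put the base users of $B\cup\{i^*\}$ on the overflow antenna, which then has load at most 1. Put all other base users on their main antennas, every edge user on an antenna of $B$, and every clique user on its private antenna.

Consider a scenario $S$. Keep $r$ of the raised edge users in place, or all of them if there are fewer. Move the others to the spare antenna. On each private antenna, keep $\kappa$ raised users, or all of them if there are fewer. In both cases at least an $\eta$-fraction of the raised users stays. So at most $(1-\eta)|S|\le k$ users move, and all loads so far are at most 1.

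Send the moving users of $Q$ to the empty antenna $i^*$, which can hold all $K$ of them. The other moving clique users go to vertex antennas, at most $K_0$ to each. To verify Hall's condition, take a set $F$ of these users belonging to one graph, and let $W$ be the union of their cliques. If $|W|>\kappa/\eta^3$, then $K_0|W|>\Gamma\ge|F|$. Otherwise sparseness gives $|F|\le(\kappa/\eta)\cdot\eta K_0|W|/\kappa=K_0|W|$. So the plan is feasible.

For the second claim, it suffices to consider a regular plan that marks $i^*$. Raise the $K$ users of $Q$ and $\Gamma-K$ edge users on $i^*$. In any recovery with loads at most 3, antenna $i^*$ carries the following users.

- At least $(1-\sqrt\eta)P-k\ge(1-\sqrt\eta-\eta)P$ base users.
- At least $\Gamma-K-k=(1-\eta)r$ raised edge users.
- At least $(1-6\eta)K$ users of $Q$. Indeed, their $K_0$ private antennas hold at most $3\kappa K_0=3\eta K$ of them, and so do their $\kappa$ vertex antennas.

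The load of $i^*$ is therefore at least $3-8\eta-\sqrt\eta>\alpha$. □

*Proof of Theorem 2.* (a) Suppose that such an algorithm exists. We may assume that it returns some plan in polynomial time on every instance. Given $H$, let $\nu\ge q$ be its encoding length. Let $\mu(H)$ be the expected fraction of main antennas marked by the returned plan when $G_1,\dots,G_q$ are independent random graphs.

Consider the following test for a graph $G$. Choose $i^*$ uniformly, set $G_{i^*}=G$, draw the other graphs at random, and accept if the returned plan marks $i^*$. A random graph is accepted with probability $\mu(H)$. If $H$ is a yes-instance, Lemmas 6 and 8 show that a planted graph is accepted with probability at most $\eta+qe^{-\Omega(\kappa^2)}=\eta+o(1)$.

It follows that $\mu(H)\le0.45$ for all sufficiently long yes-instances. Otherwise, hard-wiring $H$ and the best random choices would give circuits with advantage above $1/3$ for infinitely many $\nu$.

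By Markov's inequality, on long yes-instances the plan marks fewer than $0.9q$ antennas with probability at least $1/2$. By Lemma 7, this never happens on no-instances. Thus **NP** = **RP**, so **NP** has polynomial-size circuits [3]. Such circuits can test for a $\kappa$-clique, which a random graph contains with probability $o(1)$. This contradicts Hypothesis PC.

(b) Given one graph $G$, keep only its clique users and its private and vertex antennas, with the same $\Gamma$ and $k$. If $G$ is sparse outside $\emptyset$, the argument of Lemma 8 gives a plan of congestion at most 1. If $G$ has a $\kappa$-clique, raise its $K$ users. An assignment with loads at most $\lambda$ accommodates at most $2\lambda\kappa K_0=2\lambda\eta K$ of them, so every plan has congestion at least $1/(2\eta)$. Since $\eta$ can be arbitrarily small, Lemma 6 turns any constant-factor estimate into a test that contradicts Hypothesis PC. □

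## 6 Concluding Remarks

We have shown that the network problem behind the recoverable robust knapsack has a constant-factor approximation that respects both Γ and k exactly. The main step is that, at about twice the capacity, one profile of dual prices serves all weighted mergers of the antennas. For small users the capacity factor tends to 3, which is optimal under Hypothesis PC.

We do not know the best factor for arbitrary weights. For k = 0, the ratio 3 of [6] is better than ours. It is also open whether Theorem 2 follows from **P** ≠ **NP** alone. Finally, our running time is a polynomial of high degree, and a practical version would need to find the common profile without enumeration.
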